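# HOW THE ORDER OF CONVERGENCE DEPENDS ON THE OPERATOR THAT REPLACES THE SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We consider the Super-Halley method with a fixed bilinear operator $A$ in place of the second derivative. We ask which worst-case orders of convergence it has, as $A$ varies, at a simple zero of a finite real system. For explicit piecewise cubic systems in two unknowns with Lipschitz derivative, the order is a devil's staircase along a segment of operators that differ only in their antisymmetric part. Given $\varepsilon>0$, one such system has every order in $[2+\varepsilon,3]$. In contrast, a $C^\infty$ system in $m$ unknowns has only finitely many orders, and a finite order $\rho$ is determined by $A$ and the Taylor polynomial of the system of degree $\lfloor\rho^m\rfloor$.

*AMS subject classification:* 65H10, 37E45, 13A18.

*Key words:* Nonlinear equations, Super-Halley method, order of convergence, devil's staircase, valuations.

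## 1 Introduction.

Let $F:\Omega\subseteq\mathbb R^m\to\mathbb R^m$ have a Lipschitz derivative on the open set $\Omega$, and let $x^*$ be a simple zero, that is, $F(x^*)=0$ and $F'(x^*)$ is invertible. For equations that are not smooth enough for a third-order method, Hernández and Salanova [10] proposed the iteration

$$x_{n+1}=\Phi(x_n)=x_n-\Big[I+\tfrac12L_n(I-L_n)^{-1}\Big]\Gamma_nF(x_n),\qquad n\ge0. \tag{1.1}$$

Here $\Gamma_n=F'(x_n)^{-1}$, $L_n=\Gamma_nA(\Gamma_nF(x_n),\,\cdot\,)$, and $A$ is a fixed bilinear operator, not necessarily symmetric. Ezquerro [7] had modified the Chebyshev method in the same way. In [10], (1.1) is treated as a second-order process and the choice of $A$ is left open. However, in the first example of that paper the order turns out to be $(3+\sqrt{17})/2$; see Example 3.1. This suggests our question: *for a given equation, which orders can be obtained by varying $A$?*

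We use the order that is guaranteed for all nearby starting points. Put

$$c_n=\sup\{p:\ |\Phi^n(x)-x^*|=O(|x-x^*|^p)\text{ as }x\to x^*\}.$$

Since $c_{n+k}\ge c_nc_k$, we can define

$$\rho(A)=\lim_n c_n^{1/n}=\sup_n c_n^{1/n}\in[2,\infty].$$

Every sequence (1.1) tending to $x^*$ has R-order $\liminf\big|\log|x_n-x^*|\big|^{1/n}\ge\rho(A)$. The infimum of these R-orders is the R-order of the process in the sense of [11].

Fractional orders are known to arise as spectral radii for coupled error sequences [12]. For dominant superattracting holomorphic germs in two variables, Favre and Jonsson [8] proved that $\rho$ is a quadratic integer and that $c_n\ge\delta\rho^n$, with $\delta>0$ depending on the germ. Further two-dimensional results are in [1, 9]. Dang and Favre [6] treat the analogous degree growth of polynomial maps in any dimension under a spectral gap condition. These results concern one map at a time. To let $A$ vary, we need a constant independent of the map, and we obtain $\delta=\rho^{1-m}$ in every dimension.

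Section 2 gives two opposite answers to the question. With only a Lipschitz derivative, as in [10], a single piecewise polynomial system can have a whole interval of orders. They are produced by the antisymmetric part of $A$, which does not affect the quadratic form $A(x,x)$. For a $C^\infty$ system, the set of orders is finite. Section 3 contains three examples.

## 2 The order as a function of the bilinear operator.

From now on $x^*=0$ and $|\cdot|$ is the Euclidean norm. Let $c=-F'(x)^{-1}F(x)$ and let $N=x+c$ be the Newton iterate of $x$. As noted in [10], the step $d=\Phi(x)-x$ solves

$$[F'(x)+A(c,\cdot)]\,d=-F(x)+\tfrac12A(c,c). \tag{2.1}$$

Hence

$$[F'(x)+A(c,\cdot)]\,\Phi(x)=F'(x)x-F(x)+\tfrac12A(N-x,N+x). \tag{2.2}$$

In particular, $\Phi$ is defined and continuous near $0$, and $\Phi(x)=O(|x|^2)$.

### 2.1 A continuum of orders for piecewise polynomial equations.

Fix an integer $K\ge4$ and put $\beta=K+4$. Write $x=(u,v)$ and $a_+=\max\{a,0\}$, and define

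$$g=v_+^2-2(v-u)_+^2+(v-2u)_+^2,$$

$$H(x)=\Big(g+(v-Ku)_+^2,\ \ 2(v-u)_+^2-2(v-2u)_+^2-(K+1)g\Big).$$

Our system and our bilinear operators are

$$F(x)=x+H(x)+|x|^2\Big(\frac u2,\ 1+v+\frac{Ku}2\Big), \tag{2.3}$$

$$A_\tau(x,y)=\big(0,\ 2\,x\cdot y+\tau\det(x,y)\big),\qquad 0\le\tau<K. \tag{2.4}$$

Then $F'$ is Lipschitz on bounded sets and $F'(0)=I$. All the $A_\tau$ have the same symmetric part.

A step will be cubic or quadratic according to the direction of the error, and $\tau$ will control how often the quadratic steps can occur. We set

$$t=K-\tau\in(0,K],\qquad M(u,v)=(u,\,2v+tu),$$

$$Z=\{v\le0,\ v\le Ku\},\qquad P=\{v\le Ku,\ v\le\beta u\}.$$

The closed convex cone $P$ contains no line.

**Lemma 2.1.**

(i) *$H=0$ on $Z$ and $H_1>0$ outside $Z$. Moreover $H(\mathbb R^2)\subseteq P$ and $MZ\subseteq P$.*

(ii) *The function $h(s)=H_2(1,s)/H_1(1,s)$ is $C^1$ for $s>0$. It is constant on $(0,1]$, at most $-K$ on $(0,2]$, and equal to $2s-\beta$ on $[2,K]$.*

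(iii) *For (2.3) and (2.4),*

$$\Phi(x)=H(x)+|x|^2Mx+O\big(|x|\,|H(x)|+|x|^4\big). \tag{2.5}$$

*Proof.* All the truncated squares vanish on $Z$, and $g\ge0$ by convexity. If $u\le0$ and $x\notin Z$, then $v>Ku$, so $H_1>0\ge H_2$.

For $u>0$ it suffices to take $x=(1,s)$ with $s>0$. On $(0,1]$ we have $H=s^2(1,-K-1)$. On $(0,2]$,

$$H_1=s^2-2(s-1)_+^2>0,\qquad H_2+KH_1=4(s-1)_+^2-s^2\le0.$$

On $[2,K]$ we have $H=2(1,2s-\beta)$. For $s=K+z$ with $z\ge0$, we have $H=(2+z^2,\,2K-8+4z)$. Thus $H_2\le KH_1$ in every case, and $H$ takes its values in $P$. Also $MZ=\{v\le tu,\ v\le(2K+t)u\}\subseteq P$, because $t\le K<\beta\le2K+t$. This proves (i) and (ii).

By Euler's identity,

$$F'(x)x-F(x)=H(x)+(0,|x|^2)+|x|^2(u,\,2v+Ku),$$

so $N=H(x)+(0,|x|^2)+O(|x|^3)$. Furthermore

$$\tfrac12A_\tau(N-x,N+x)=\big(0,\ |N|^2-|x|^2-\tau\det(x,N)\big),$$

and $\det(x,N)=u|x|^2+O(|x||H(x)|+|x|^4)$. The matrix in (2.2) is $I+O(|x|)$, and (iii) follows. □

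So the slope $s=v/u$ is changed, approximately, into $2s+t$ by a cubic step and into $h(s)$ by a quadratic one. To count the quadratic steps we use the classical Sturmian orbits of the doubling map and their staircase; see Bullett and Sentenac [5], and [4] for the related problem of extremal digit frequencies. We verify the properties that we need. Let

$$\psi(\omega)=\sum_{k\ge1}\lceil k\omega\rceil\,2^{-k-1},\qquad 0\le\omega\le1.$$

This function is strictly increasing and left-continuous, with $\psi(0)=0$ and $\psi(1)=1$. At each reduced fraction $p/q\in[0,1)$ it jumps by $1/(2^{q+1}-2)$, and the sum of all its jumps is $\sum k2^{-k-1}=1$. Therefore

$$\Psi(\lambda)=\max\{\omega:\psi(\omega)\le\lambda\},\qquad0\le\lambda\le1,$$

is a *devil's staircase*: it is continuous, monotone and nonconstant, but locally constant on an open set of full measure. It vanishes on $[0,\frac12]$, and $\Psi(\lambda)=1$ only for $\lambda=1$.

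**Lemma 2.2.** *Let $0\le\omega<1$ and $r>0$. For $\theta\in(0,1]$ put $\epsilon(\theta)=\lceil\theta+\omega\rceil-1\in\{0,1\}$ and $\theta^+=\theta+\omega-\epsilon(\theta)\in(0,1]$. There is a function $\sigma$ on $(0,1]$ such that*

$$\sigma(\theta^+)=\begin{cases}2\sigma(\theta)+r&\text{if }\epsilon(\theta)=0,\\ 2\sigma(\theta)-\beta&\text{if }\epsilon(\theta)=1,\end{cases}$$

$$\max\Big\{-r,\ \sigma(1)-\frac{r+\beta}2\Big\}\le\sigma(\theta)\le\sigma(1)=(r+\beta)\psi(\omega)-r.$$

*Proof.* Let $y(\theta)=\sum_{k\ge1}(\lceil\theta+k\omega\rceil-1)2^{-k-1}$. A shift of the index gives $y(\theta^+)=2y(\theta)-\epsilon(\theta)$. Termwise comparison gives $\max\{0,\psi(\omega)-\frac12\}\le y(\theta)\le y(1)=\psi(\omega)$. Take $\sigma=(r+\beta)y-r$. □

**Theorem 2.3.** *For the system (2.3), the operators (2.4) and every $\tau\in[0,K)$,*

$$\rho(A_\tau)=3\Big(\frac23\Big)^{\omega},\qquad\text{where}\quad \omega=\Psi\Big(\frac{2K-2\tau}{2K+4-\tau}\Big).$$

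*This number is also the R-order of the process. Thus $\tau\mapsto\rho(A_\tau)$ is a nondecreasing devil's staircase with range $[\rho(A_0),3]$. We have $\rho(A_0)=\sqrt6$ for $K=4$, and $\rho(A_0)\to2$ as $K\to\infty$.*

*Proof.* Notice that $\omega=\Psi(2t/(t+\beta))<1$.

*Step 1: limiting directions.* Fix $n\ge1$ and let $x_0$ run through any sequence tending to $0$. Our aim is an upper bound for $|x_n|$, so we may assume that $x_0,\dots,x_n$ are nonzero. After passing to a subsequence, each $x_k/|x_k|$ has a limit $\xi_k$, and for each $k<n$ one of two cases holds.

- The vector $H(x_k)/|x_k|^3$ has a finite limit $\zeta_k\in P$. We put $e_k=0$. Then $H(\xi_k)=0$, so $\xi_k\in Z$. By (2.5), $x_{k+1}/|x_k|^3\to\zeta_k+M\xi_k$. This vector lies in $P$, and it is nonzero because $P$ contains no line.
- The quotient $|H(x_k)|/|x_k|^3$ tends to infinity. We put $e_k=1$. By (2.5), $\xi_{k+1}=\lim H(x_k)/|H(x_k)|\in P$.

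In both cases

$$|x_{k+1}|=O(|x_k|^{3-e_k}). \tag{2.6}$$

For $k\ge1$ write $\xi_k=(u,v)\in P$, and put $s_k=v/u$ if $u>0$ and $s_k=-\infty$ otherwise. Then $s_k\le K$, and for $1\le k<n$ the following hold.

(a) If $s_k<0$, then $\xi_k$ is interior to $Z$. So $e_k=0$, $\zeta_k=0$ and $s_{k+1}=2s_k+t$.

(b) If $e_k=0$, then $s_{k+1}\le t$. By (a), only $s_k=0$ has to be checked. There $M\xi_k=(1,t)$, and $\zeta_k$ is a nonnegative multiple of $(1,-K-1)$.

(c) If $e_k=1$, then $s_k\ge0$ by (a), and $s_{k+1}\le\max\{2s_k-\beta,-K\}$ by Lemma 2.1(ii).

*Step 2: the lower bound.* Let $j\ge1$ be the first index with $e_j=0$, or $j=n$ if there is none. By (c), the numbers $\beta-s_k$ with $1\le k<j$ lie in $[4,\beta]$ and at least double at each step. Hence $j\le\log_2\beta$.

Take $\omega'\in(\omega,1)$ and define $r$ by $\psi(\omega')=2r/(r+\beta)$. Then $r>t$. Apply Lemma 2.2 to $\omega'$ and $r$. We get $\sigma(1)=r$ and $\sigma>-\beta/2\ge-K$. When $\epsilon(\theta)=0$, we also get $\sigma(\theta)=(\sigma(\theta^+)-r)/2\le0$.

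If $j<n$, we construct $\theta_{j+1},\dots,\theta_n\in(0,1]$ with

$$s_k<\sigma(\theta_k),\qquad\theta_{k+1}\le\theta_k+\omega'-e_k.$$

By (b) we can start with $\theta_{j+1}=1$. Given $\theta_k$, there are three cases.

- If $\epsilon(\theta_k)=0$, then $s_k<0$, and (a) allows $\theta_{k+1}=\theta_k^+$.
- If $\epsilon(\theta_k)=1$ and $e_k=0$, then $\theta_k+\omega'>1$, and (b) allows $\theta_{k+1}=1$.
- If $\epsilon(\theta_k)=1$ and $e_k=1$, then (c) and $\sigma>-K$ allow $\theta_{k+1}=\theta_k^+$.

Adding the inequalities, we obtain $\sum_{k<n}e_k\le n\omega'+1+\log_2\beta$. This is also true when $j=n$. The original sequence of starting points was arbitrary, so (2.6) gives

$$c_n\ge3^n(2/3)^{\,n\omega'+1+\log_2\beta}.$$

Letting $n\to\infty$ and $\omega'\downarrow\omega$, we find $\rho(A_\tau)\ge3(2/3)^\omega$.

*Step 3: the upper bound.* Now take any $\omega'$ with $\psi(\omega')<2t/(t+\beta)$. The supremum of these numbers is $\omega$. Apply Lemma 2.2 to $\omega'$ and $r=t$, so that $-t\le\sigma\le\sigma(1)<t$. Put $\theta_0=1$, $\theta_{n+1}=\theta_n^+$, $\sigma_n=\sigma(\theta_n)$ and $\epsilon_n=\epsilon(\theta_n)$. With $\gamma=(t-\sigma(1))/2>0$, the recurrence for $\sigma$ gives

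$$\sigma_n\in[-t,-\gamma]\ \text{ if }\epsilon_n=0,\qquad\sigma_n\in[2,K]\ \text{ if }\epsilon_n=1.$$

Choose $0<\eta<\min\{\gamma,1\}$ with $h'\ge3/2$ on $[2-\eta,K+\eta]$, and let

$$U_n=\{(u,v):\ 0<u\le\delta,\ |v/u-\sigma_n|\le\eta\}.$$

For $x\in U_n$ of slope $s$, let $u^+$ and $s^+$ be the first coordinate and the slope of $\Phi(x)$. By (2.5), $s^+$ equals $2s+t+O(u)$ if $\epsilon_n=0$, and $h(s)+O(u)$ if $\epsilon_n=1$. For small $\delta$ we also have

$$0<u^+\le u/2,\qquad|\log u^+-(3-\epsilon_n)\log u|\le\Lambda. \tag{2.7}$$

All the constants are independent of $n$. After reducing $\delta$, the side $s=\sigma_n+\eta$ of $U_n$ is mapped into $s^+\ge\sigma_{n+1}+\eta$, and the side $s=\sigma_n-\eta$ into $s^+\le\sigma_{n+1}-\eta$.

Consequently, every path in $U_n$ joining these two sides has a subpath whose image lies in $U_{n+1}$ and joins its two sides. Start with the vertical segment $u=u_0$ of $U_0$, for any $u_0\in(0,\delta]$. We obtain nested compact subsegments, and hence a point $x_0$ with $x_n\in U_n$ for all $n$.

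Put $p_n=\prod_{k<n}(3-\epsilon_k)$. By (2.7), $x_n\to0$ and

$$|p_n^{-1}\log u_n-\log u_0|\le\Lambda.$$

Since $u_0$ is arbitrarily small, $c_n\le p_n$. Since $\sum_{k<n}\epsilon_k=n\omega'+\theta_0-\theta_n$, we have $p_n^{1/n}\to3(2/3)^{\omega'}$. So both $\rho(A_\tau)$ and the R-order of $\{x_n\}$ are at most $3(2/3)^{\omega'}$. Taking the infimum over $\omega'$ proves the formula for both notions of order.

The remaining assertions follow from the properties of $\Psi$ and from $\psi(\frac12)=\frac23$. □

**Remark 2.1.** Two unknowns are necessary. For a piecewise polynomial scalar equation, (2.2) shows that the order is $2$ unless $A$ is one of the two one-sided second derivatives of $F$ at the zero.

### 2.2 A finiteness result for smooth equations.

We now assume that $F$ is $C^\infty$. Let $\mathcal R=\mathbb C[[x_1,\dots,x_m]]$, let $\mathfrak m$ be its maximal ideal, and let $\operatorname{ord}\phi$ be the least degree of a term of $\phi\in\mathcal R$. If $f=(f_1,\dots,f_m)$ is the Taylor series of $\Phi$, then $c_n=\min_i\operatorname{ord}(x_i\circ f^n)$.

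Following Favre and Jonsson [8], we let $f$ act on valuations. Let $\mathcal V$ be the set of functions $\nu:\mathcal R\to[0,\infty]$ such that

$$\nu(\phi\chi)=\nu(\phi)+\nu(\chi),\qquad\nu(\phi+\chi)\ge\min\{\nu(\phi),\nu(\chi)\},$$

$\nu(0)=\infty$, $\nu=0$ on nonzero constants, and $\min_i\nu(x_i)=1$. Each of them satisfies $\nu\ge\operatorname{ord}$. We give $\mathcal V$ the topology of pointwise convergence and write $\nu(\mathfrak a)=\min_{\phi\in\mathfrak a}\nu(\phi)$ for an ideal $\mathfrak a$. We use the following facts from [3, Section 1].

(I) $\mathcal V$ is compact.

(II) Given finitely many $\mathfrak m$-primary ideals, there are a subspace $\Delta\subseteq\mathcal V$, homeomorphic to a finite contractible simplicial complex, and a continuous map $r:\mathcal V\to\Delta$ such that $r(\nu)(\mathfrak a)=\nu(\mathfrak a)$ for all $\nu$ and each given ideal $\mathfrak a$.

Here $\Delta$ is the dual complex of a common log resolution and $r$ is the retraction onto it.

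We look for a valuation that is invariant when the image under $f$ is enlarged to a polydisc. This models an iteration in which every iterate $x$ is perturbed by an error of size $|x|^C$. The enlargement is the one used by Berkovich [2] to construct homotopies.

**Lemma 2.4.** *If $f\ne0$ and $C>1$, there are $\nu\in\mathcal V$ and $\mu\in[1,\infty)$ such that*

$$\mu\,\nu(\phi)=\min_{\alpha\in\mathbb N^m}\big\{\nu\big((\partial^\alpha\phi)\circ f\big)+\mu C|\alpha|\big\},\qquad\phi\in\mathcal R. \tag{2.8}$$

*Proof.* First, every continuous map $T:\mathcal V\to\mathcal V$ has a fixed point. Consider the closed sets

$$\{\nu:\ \min\{T\nu(\phi),k\}=\min\{\nu(\phi),k\}\},\qquad\phi\in\mathfrak m,\quad k=1,2,\dots$$

For finitely many of them, apply (II) to the ideals $(\phi)+\mathfrak m^k$. By the Lefschetz theorem, $r\circ T$ has a fixed point in $\Delta$, and this point belongs to the chosen sets. By (I), all the sets have a common point, which is fixed by $T$.

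For $\nu\in\mathcal V$ define

$$\hat\nu(\phi)=\min_\alpha\{\nu(\partial^\alpha\phi)+C|\alpha|\}.$$

This is the Gauss extension of $\nu$ to $\mathcal R[[y]]$, with weight $C$ on each $y_i$, evaluated at $\phi(x+y)$. Hence $\hat\nu\in\mathcal V$. We have $\hat\nu\le C\operatorname{ord}$, so only $|\alpha|\le\operatorname{ord}\phi$ matters, and $\nu\mapsto\hat\nu$ is continuous. This map is idempotent, because $\hat\nu(\partial^\alpha\phi)\ge\hat\nu(\phi)-C|\alpha|$.

Put $\mu(\nu)=\min_i\hat\nu(f_i)\in[c_1,Cc_1]$ and $w(\phi)=\hat\nu(\phi\circ f)/\mu(\nu)$. Then $w\in\mathcal V$, and $T\nu=\hat w$ defines a continuous map. A fixed point of $T$ satisfies $\hat\nu=\nu$, and therefore (2.8). □

The next lemma says that the perturbation does not change the order once $C>\mu^{m-1}$.

**Lemma 2.5.** *Let $\nu\in\mathcal V$, $\mu\ge1$ and $C>1$ satisfy (2.8).*

(i) *$c_n\ge\mu^n/C$ for all $n$. In particular $\mu\le\rho$.*

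(ii) *If $\mu^{m-1}<C$, then $\rho=\mu$. In this case $\mu$ is a root of a nonzero integer polynomial of degree at most $m$ whose coefficients have modulus at most $(1+\mu+\dots+\mu^m)^m$.*

*Proof.* From (2.8) we read off

$$\nu(\phi\circ f)\ge\mu\nu(\phi),\qquad\nu\le C\operatorname{ord},\qquad\nu(\partial_i\phi)\ge\nu(\phi)-C. \tag{2.9}$$

The first two inequalities give (i).

For (ii), consider the graded domain

$$\mathcal G=\bigoplus_{a\ge0}\mathcal G_a,\qquad \mathcal G_a=\{\nu\ge a\}/\{\nu>a\}.$$

Since $\nu\ge\operatorname{ord}$,

$$\dim\bigoplus_{a\le b}\mathcal G_a\le\dim\mathcal R/\mathfrak m^{\lfloor b\rfloor+1}\le(b+1)^m. \tag{2.10}$$

The monomials in $m+1$ algebraically independent elements would violate this bound. So $\mathcal G$ has transcendence degree at most $m$ over $\mathbb C$.

By (2.9), composition with $f$ induces an algebra endomorphism $f^*$ of $\mathcal G$ that multiplies degrees by $\mu$. Also, $\partial_i$ induces a derivation $D_i$ that lowers degrees by $C$. The graded subalgebra $B=\bigcap_i\ker D_i$ contains every $\mathcal G_a$ with $a<C$.

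The algebra $B$ is algebraically closed in $\mathcal G$. Indeed, if $p$ is a nonzero polynomial over $B$ of least degree with $p(z)=0$, then $p'(z)D_iz=0$ and $p'(z)\ne0$.

Moreover, $f^*$ is injective on $B$. Suppose that the initial form of $\phi\neq0$ lies in $B$. Then $\nu(\partial_i\phi)>\nu(\phi)-C$ for all $i$. By (2.9), every term of (2.8) with $\alpha\ne0$ is strictly greater than $\mu\nu(\phi)$. Hence $\nu(\phi\circ f)=\mu\nu(\phi)$, so $f^*$ does not annihilate this initial form.

Now define the decreasing chain of subalgebras

$$B_0=\mathcal G,\qquad B_{k+1}=\{z\in B:\ f^*z\in B_k\}.$$

By induction, each $B_k$ is algebraically closed in $\mathcal G$. An element $z$ algebraic over $B_{k+1}$ lies in $B$, and the injectivity of $f^*$ on $B$ shows that $f^*z$ is algebraic over $B_k$. It follows that each strict inclusion in the chain lowers the transcendence degree. Also, once two consecutive terms agree, the chain is constant.

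Choose $i$ with $\nu(x_i)=1$, and let $z\in\mathcal G_1$ be the initial form of $x_i$. For $k\le m-1$, the element $z_k=(f^*)^kz$ has degree $\mu^k<C$, so $z\in B_m$. As $z$ is transcendental over $\mathbb C$, the $m$ inclusions $B_0\supseteq\dots\supseteq B_m$ cannot all be strict. Therefore $z$ belongs to every $B_k$, and $z_n\ne0$ for every $n$. This means that

$$c_n\le\nu(x_i\circ f^n)=\mu^n,$$

and so $\rho=\mu$.

Finally, put $b=1+\mu+\dots+\mu^m$ and $q=\lfloor b^m\rfloor$. The $(q+1)^{m+1}$ products $z_0^{a_0}\cdots z_m^{a_m}$ with $0\le a_k\le q$ are nonzero and have degrees $\sum a_k\mu^k\le qb$. By (2.10), at most $b^m(q+1)^m<(q+1)^{m+1}$ such degrees exist. Two of them coincide, and their difference is the required polynomial relation. □

**Theorem 2.6.** *Let $F$ be $C^\infty$ near a simple zero in $\mathbb R^m$, and write $\rho=\rho(A)$.*

(i) *For every $A$ and every $n\ge m$,*

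$$\rho^{\,n-m+1}\le c_n\le\rho^{\,n}. \tag{2.11}$$

*In particular, $\rho=\infty$ if and only if $c_m=\infty$.*

(ii) *If $\rho<\infty$, then (1.1), with the same $A$, has order $\rho$ for every $C^\infty$ system that has the same Taylor polynomial of degree $\lfloor\rho^m\rfloor$ as $F$ at the zero.*

(iii) *For each real $\lambda\ge2$, the set $\{A:\rho(A)\ge\lambda\}$ is a real algebraic set.*

(iv) *The function $A\mapsto\rho(A)$ takes only finitely many values. In particular, there is an operator $A$ of maximal order.*

*Proof.* (i) The upper bound follows from the definition of $\rho$, and the case $f=0$ is trivial. If $\rho<\infty$, take $C>\rho^{m-1}$ in Lemma 2.4. Since $\mu\le\rho$, Lemma 2.5 gives $\mu=\rho$ and $c_n\ge\rho^n/C$. Now let $C\downarrow\rho^{m-1}$.

If $\rho=\infty$ and $f\neq0$, Lemma 2.5(ii) forces $\mu^{m-1}\ge C$ for every $C>1$. Then $m\ge2$ and $c_m\ge\mu^m/C\ge C^{1/(m-1)}$. So $c_m=\infty$, and $c_n=\infty$ for $n\ge m$.

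(ii) Let $k=\lfloor\rho^m\rfloor+1$, and let $\tilde f$ be the series of the iteration for the second system. The two systems agree modulo $\mathfrak m^k$, and their derivatives agree modulo $\mathfrak m^{k-1}$. Since both systems vanish at $0$, the corrections $c$, and then the steps $d$ in (2.1), agree modulo $\mathfrak m^k$.

Take $C=k/\rho>\rho^{m-1}$ in Lemma 2.4. Then $\mu=\rho$ and $\nu(\tilde f_i-f_i)\ge k=\mu C$. Taylor's formula

$$(\partial^\alpha\phi)\circ\tilde f=\sum_\gamma\frac1{\gamma!}\big((\partial^{\alpha+\gamma}\phi)\circ f\big)(\tilde f-f)^\gamma$$

shows that replacing $f$ by $\tilde f$ does not decrease the right side of (2.8). By symmetry, it does not increase it either. So (2.8) holds for $\tilde f$ with the same $\nu$, $\mu$ and $C$, and Lemma 2.5(ii) applies.

(iii) By (i), $\rho(A)\ge\lambda$ if and only if $c_n\ge\lambda^{n-m+1}$ for all $n\ge m$. These conditions say that certain Taylor coefficients of the maps $f^n$ vanish. The matrix in (2.1) equals $F'(0)$ at $x=0$, so all these coefficients are polynomials in the entries of $A$.

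(iv) By the proof of (i) and Lemma 2.5(ii), only finitely many orders lie in any bounded interval. If there were infinitely many orders, some of them would form a sequence $\lambda_1<\lambda_2<\cdots$. The algebraic sets $\{A:\rho(A)\ge\lambda_j\}$ would then be strictly decreasing, contrary to Hilbert's basis theorem. □

**Remark 2.2.** Inequality (2.11) gives the enclosure $c_n^{1/n}\le\rho\le c_n^{1/(n-m+1)}$, so a finite order can be computed to any accuracy from Taylor expansions. Its proof uses only that $f$ is a formal map without constant term. Hence it holds for every $C^\infty$ one-point iteration at a fixed point.

## 3 Applications.

We begin with the example that led to our question.

**Example 3.1.** In [10, Example 2.1], the system $(x^3\ln x^2+2y-\frac1{16},\ xy-2x)=(0,0)$ is solved by (1.1) with $A(p,q)=(2p_1q_1,\ p_1q_2+p_2q_1)$. Put $u=x$, $v=y-\frac1{32}$, $\kappa=\frac{63}{32}$ and $\ell(u)=u^3\ln u^2$. The system becomes $(\ell(u)+2v,\ u(v-\kappa))$, and its Newton iterate satisfies

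$$N_1=\frac{u(v-N_2)}{v-\kappa}=o(u),\qquad2N_2=u\ell'-\ell-\ell'N_1=o(u^2).$$

Equation (2.2) for the new point $(u^+,v^+)$ reads

$$(\ell'+2N_1-2u)u^++2v^+=u\ell'-\ell-u^2+N_1^2,\qquad(N_2-\kappa)u^++N_1v^+=N_1N_2.$$

Therefore

$$v^+=-\frac{u^2}2\,(1+o(1)),\qquad u^+=\frac{u^3\,(v+o(u^2))}{2\kappa^2}\,(1+o(1)).$$

Define $a_0=b_0=1$, $a_{n+1}=3a_n+b_n$ and $b_{n+1}=2a_n$, so that $b_n\le a_n$. If the initial error has norm $r$, induction gives $u_n=O(r^{a_n})$ and $v_n=O(r^{b_n})$. Both exponents are attained when $u_0=v_0$. So $c_n=b_n=2,8,28,100,\dots$ for $n\ge1$, and

$$\rho=\frac{3+\sqrt{17}}2=3.5615\ldots$$

Next we make the staircase explicit.

**Example 3.2.** Take $K=4$ in (2.3). By Theorem 2.3, any prescribed order $\rho\in[\sqrt6,3)$, for instance $\rho=e$, is obtained with

$$\tau=\frac{8-12\,\psi(\omega)}{2-\psi(\omega)},\qquad\omega=\frac{\log(3/\rho)}{\log(3/2)}.$$

The jumps of $\psi$ give the intervals on which the order is constant. Some of them are listed in Table 3.1.

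Table 3.1: Orders of (1.1) for (2.3) and (2.4) with $K=4$.

| $\tau$ | $\omega$ | $\rho(A_\tau)$ |
|---|---|---|
| $0$ | $1/2$ | $6^{1/2}\approx2.449$ |
| $[4/83,\ 4/21]$ | $2/5$ | $108^{1/5}\approx2.551$ |
| $[4/19,\ 4/5]$ | $1/3$ | $18^{1/3}\approx2.621$ |
| $[36/43,\ 12/11]$ | $1/4$ | $54^{1/4}\approx2.711$ |
| $[100/91,\ 28/23]$ | $1/5$ | $162^{1/5}\approx2.766$ |
| $[4/3,\ 4)$ | $0$ | $3$ |

Finally, we show that the lower bound in (2.11) and the degree in Theorem 2.6(ii) are optimal up to the factor $2^{m-1}$.

**Example 3.3.** Let $m\ge2$, $A=0$ and $F_i=x_i-x_{i+1}^{j_i}$, with indices modulo $m$. Take $j_1=\dots=j_{m-1}=2$ and $j_m=J\ge3$. Then (2.2) becomes

$$x_i^+=(1-j_i)\,x_{i+1}^{j_i}+j_i\,x_{i+1}^{j_i-1}x_{i+1}^+.$$

Let $a_{0,i}=1$ and $a_{n+1,i}=j_ia_{n,i+1}$. Since $a_{n+1,i}\ge2a_{n,i}$, induction shows that the last term is always of higher order and that $\operatorname{ord}(x_i\circ f^n)=a_{n,i}$. Hence $\rho^m=2^{m-1}J$, and

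$$c_n=2^{m-1}\rho^{\,n-m+1}\quad\text{whenever } m \text{ divides } n+1.$$

If the term of degree $J=\rho^m/2^{m-1}$ is deleted, the system becomes triangular. The iteration then terminates in $m$ steps, so its order is infinite.

**Remark 3.1.** Our results concern the worst starting points, and particular sequences may converge faster. In Theorem 2.3 we proved that $\rho(A)$ equals the R-order of the process. Theorem 2.6 is a statement about $\rho(A)$, and we do not claim this equality for every $C^\infty$ system.
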